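# Scheduling with Total Earliness and Tardiness Penalties and a Short Grace Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonpreemptive scheduling on one machine or on identical parallel machines. Each job has its own nonnegative penalty, which is efficiently computable and nondecreasing in earliness and tardiness, but otherwise arbitrary. For every $k\ge1$ we construct in polynomial time a schedule whose total penalty, with tardiness counted only beyond a grace period of $(8k+3)p_{\max}$, is at most $1+2^{-k}$ times the optimum without grace. Here $p_{\max}$ is the longest processing time, so the grace period depends neither on the number of jobs nor on the penalties. The method extends to the trade-off between two totals. For weighted power penalties of a common shape and agreeable windows, we attain the optimal value with a grace period of $7p_{\max}$. Without grace, even the unweighted sum of earliness and tardiness of $n$ jobs on one machine is NP-hard to approximate within $n^{1-\gamma}$, for every $\gamma>0$.

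## 1 Introduction

When early work is penalized as well as late work, a schedule may be judged by its worst job or by the total over all jobs. Ferris and Vlach [FV90] list objectives of both kinds, with penalties that may be asymmetric, discontinuous or infinite. They reduce the objectives built from maximum earliness and maximum tardiness to a single maximum lateness problem, and leave the totals untreated. Our purpose is to obtain a guarantee for the totals in the same generality.

There are $n$ jobs and $m$ identical machines, the case $m=1$ being of most interest. Job $j$ has a processing time $p_j>0$, a target start time $r_j$ and a due date $d_j\ge r_j$, all rational. A schedule $\sigma$ gives each job a machine and a real start time $S_j$, so that jobs on one machine do not overlap. Idle time is allowed and preemption is not. With $z^+:=\max\{0,z\}$, the completion time, earliness and tardiness of $j$ are

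$$C_j:=S_j+p_j,\qquad E_j:=(r_j-S_j)^+,\qquad T_j:=(C_j-d_j)^+ .$$

Job $j$ has a penalty $\varphi_j:\mathbb R_+^2\to\mathbb R_+\cup\{+\infty\}$ which is isotonic, that is, nondecreasing in each argument. We assume that its values at rational points are rational or infinite and can be computed in polynomial time. No form of continuity is required. Put

$$f(\sigma):=\sum_j\varphi_j(E_j,T_j),\qquad f^*:=\inf_\sigma f(\sigma). \tag{1}$$

Infinite penalties express hard release times and deadlines. For nondecreasing $g_j$ and $h_j$, typical objectives are

(i) $\sum_j g_j(E_j)+\sum_j h_j(T_j)$,

(ii) $\sum_j\max\{g_j(E_j),h_j(T_j)\}$,

(iii) $\max\{\sum_j g_j(E_j),\sum_j h_j(T_j)\}$.

The first two have the form (1), and the third combines two such totals. When $g_j$ and $h_j$ do not depend on $j$, these are objectives (d), (f) and (b) of [FV90].

A *grace period* $\theta\ge0$ postpones every due date, and with it every deadline, by $\theta$. The total penalty becomes

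$$f_\theta(\sigma):=\sum_j\varphi_j\big(E_j,(T_j-\theta)^+\big).$$

By translating the schedule, as in [FV90], any part of the grace period can be transferred to the early side. We compare $f_\theta$ of our schedule with the optimum $f^*$ of the original problem. The following examples place this kind of guarantee among earlier results.

**Example 1** Suppose that some schedule has no early and no tardy job. Then the earliest due date rule finds a schedule with no early job and with tardiness at most $p_{\max}$ on one machine (see Carlier [Car82]), or $(2-1/m)p_{\max}$ on $m$ machines (Gusfield [Gus84]). This does not help when penalties are unavoidable and one must decide which jobs pay them.

Elffers and de Weerdt [EW14] proved that deciding whether such a schedule exists is NP-complete for one machine, integer data and $p_j\in\{2,3\}$. With integer data, tardiness below 1 disappears when start times are rounded down. Hence, unless P = NP, no polynomial algorithm guarantees any finite ratio $f_\theta(\sigma)/f^*$ with $\theta<p_{\max}/3$.

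**Example 2** Garey, Tarjan and Wilfong [GTW88] took $d_j=r_j+p_j$ and showed that minimizing $\sum_j|S_j-r_j|$ on one machine is NP-hard. For the weighted sum, Müller-Hannemann and Sonnikow [MS09] excluded every ratio $O(b^n)$ with $b$ constant, unless P = NP. Lower bounds for such problems are commonly computed by assigning pieces of jobs to time slots, as in Sourd and Kedad-Sidhoum [SK03]. We round a coarse version of that relaxation.

**Example 3** If all jobs are released together on one machine and only completion times are penalized, Cheung et al. [CMSV17] obtain the ratio $4+\varepsilon$. With release times, even total flow time is hard to approximate within $n^{1/2-\varepsilon}$ [KTW99]. The usual remedy is a faster machine. For objectives such as weighted flow time, it gives a constant ratio at constant speed [BCK+07], and ratio $1+\varepsilon$ at speed $1+\varepsilon$ in quasi-polynomial time [ILMT15]. Extra speed and a grace period are not comparable. Speed saves time in proportion to the length of a busy period, whereas a grace period is granted once.

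**Example 4** Errors measured in units of $p_{\max}$ are familiar from machine loading [ST93, BRVW21]. In our setting every interval of time must be controlled at once. The closest earlier result is the iterated rounding of Bansal and Kulkarni [BK15], developed for flow time. It preserves cost and overloads each interval by $O(\log n)$ job lengths, which leads to a grace period of order $p_{\max}\log n$. We know of no earlier guarantee for (1) in which both the ratio and $\theta/p_{\max}$ are independent of $n$.

Theorem 9 gives such a guarantee. On one machine, a grace period of $(1+\eta)p_{\max}$, with $0<\eta\le1$, yields the ratio $O(1/\eta)$. This is barely more than the grace used in Example 1 for feasibility alone. As the grace period grows, the ratio tends to 1 exponentially fast. Theorem 11 treats isotonic functions of two totals, including (iii). Theorems 12 and 13 give cases with ratio exactly 1, and Theorem 14 settles the approximability exponent of the unweighted problem in Example 2.

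## 2 The general problem

We assume $f^*<\infty$, since otherwise our guarantees are vacuous. Until Theorem 14, the lemmas and proofs use the time unit $p_{\max}=1$.

Fix an integer $\nu\ge1$ and put $\delta:=1/\nu$. For $t\in\delta\mathbb Z$, *slot* $t$ is the interval $[t,t+\delta)$. Let $A$ consist of the $O(n^2\nu)$ slots $t$ with $|t-r_j|\le 2n+2$ for some $j$. The cost of slot $t$ to job $j$ is

$$c_j(t):=\varphi_j\big((r_j-t-\delta)^+,(t-d_j)^+\big). \tag{2}$$

An *assignment* $x$ gives each job a probability vector $x_j$ on $A$, supported where $c_j$ is finite. It is *feasible* if

$$\sum_j p_jx_j(t)\le m\delta\quad\text{for all }t\in A .$$

The *mean cost* and the *peak cost* of job $j$ are

$$c_j\cdot x_j:=\sum_{t:\,x_j(t)>0}c_j(t)x_j(t),\qquad \hat c_j(x_j):=\max\{c_j(t)\mid x_j(t)>0\}.$$

We write $e_t$ for the unit vector of slot $t$. For a real vector $v$ on $A$ and assignments $x,y$, define

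$$\|v\|:=\max_t\Big|\sum_{s\le t}v(s)\Big|,\qquad \operatorname{dist}(x,y):=\Big\|\sum_jp_j(y_j-x_j)\Big\| .$$

The first two lemmas pass from schedules to assignments and back. Neither construction depends on the penalties.

**Lemma 5** *For each schedule $\sigma$ with $f(\sigma)<\infty$ there is a feasible assignment $x^\sigma$ with*

$$\hat c_j(x^\sigma_j)\le\varphi_j(E_j,T_j)\quad\text{for all }j .$$

*If $\nu=1$, each job uses at most two slots.*

**Proof** Each other job on the machine of $j$ excludes an open interval of start times for $j$, of length at most 2. Hence every closed interval of length $2n$ contains an available start time.

If $S_j>r_j+2n$, restart $j$ in $[r_j,r_j+2n]$. If $S_j<r_j-2n-1$, restart it in $[r_j-2n-1,r_j-1]$, where it is not tardy. Neither move increases $E_j$ or $T_j$. After treating the jobs one by one, all processing takes place in slots of $A$.

Let $x_j^\sigma(t)$ be the fraction of $j$ processed in slot $t$. This assignment respects the slot capacities. If $x^\sigma_j(t)>0$, then $S_j<t+\delta$ and $C_j>t$. By (2) and isotonicity, $c_j(t)\le\varphi_j(E_j,T_j)$. The last assertion holds because $p_j\le1$. □

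The next proof is the usual analysis of the rule in Example 1.

**Lemma 6** *Let $x$ be feasible, let $y$ be an assignment with $\operatorname{dist}(x,y)\le D$, and let*

$$\theta\ge 2-\frac1m+2\delta+\frac{2D}m .$$

*Then one can construct in polynomial time a schedule with $\varphi_j(E_j,(T_j-\theta)^+)\le\hat c_j(y_j)$ for all $j$.*

**Proof** Let $[a_j,b_j)$ be the smallest interval containing the slots used by $y_j$. The work that $y$ places in any run of consecutive slots exceeds that of $x$ by at most $2D$. Therefore

$$\sum_{i:\ s\le a_i,\ b_i\le t}p_i\le m(t-s)+2D\quad\text{whenever }s\le t. \tag{3}$$

Release job $j$ at time $a_j$. Whenever a machine is free and some released job has not started, start such a job with the least $b_j$.

Fix $j$, and call job $i$ *urgent* if $b_i\le b_j$. Say that $i$ *waits* during $[a_i,S_i)$. Let $s\le S_j$ be the least time such that some urgent job waits at every instant of $[s,S_j)$. Then $s\le a_j$. Throughout $[s,S_j)$ all machines are busy and only urgent jobs are started. By minimality of $s$, every urgent job started at or after $s$ has $a_i\ge s$. Jobs started before $s$ contribute at most $m$ units of work after $s$. Thus (3) gives

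$$m(S_j-s)\le m+m(b_j-s)+2D-p_j ,$$

and so $C_j\le b_j+2-1/m+2D/m$.

Now delay the whole schedule by $\delta$. Then $S_j\ge a_j+\delta$ and $C_j-\theta\le b_j-\delta$, whence

$$E_j\le(r_j-a_j-\delta)^+,\qquad (T_j-\theta)^+\le(b_j-\delta-d_j)^+ .$$

Since $\theta\ge p_j$ and $d_j\ge r_j$, at most one of $E_j$ and $(T_j-\theta)^+$ is positive. The penalty of $j$ is therefore at most $\max\{c_j(a_j),c_j(b_j-\delta)\}\le\hat c_j(y_j)$. □

Linear programming minimizes the mean costs, but Lemma 6 charges the peak costs, which can be arbitrarily larger. We close this gap by moving the assignment a bounded distance.

In a *selection problem*, each of finitely many items has finitely many options. An option has a location in $A$, a real cost and a positive weight, and the weights of each item sum to 1. Different options may share a location. A *selection* takes one option for each item. Its *error* is

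$$\Big\|\sum_{o\text{ selected}}e_{\text{location}(o)}-\sum_{\text{all }o}\text{weight}(o)\,e_{\text{location}(o)}\Big\| .$$

The *weighted cost* of the problem is $\sum_o\text{weight}(o)\,\text{cost}(o)$. The following fact is standard; compare [Knu95].

**Lemma 7** *A selection with error less than 1, and with cost at most the weighted cost, can be found in polynomial time.*

**Proof** Form a network with a node of supply 1 for each item, a node for each slot, and a sink. Each option is an arc from its item to its location, with bounds 0 and 1 and with the cost of the option. Join each slot $t$ to the next slot, and the last slot to the sink. Give this arc cost zero and bounds $\lfloor W(t)\rfloor$ and $\lceil W(t)\rceil$, where $W(t)$ is the total weight located at or before $t$. The weights define a feasible flow. An integral flow of minimum cost gives the required selection. □

Lemma 7 handles jobs of equal length. For unequal lengths one can round down to a geometric sequence, as Skutella [Sku02] does for unsplittable flows, but the neglected parts then accumulate along the time axis. The new step is a second selection that cancels this accumulation. It splits some jobs in two, and we repeat the operation on those jobs only.

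**Lemma 8** *Given an assignment $x$ and an integer $k\ge1$, one can find, in time polynomial in the input and $k$, an assignment $y$ with*

$$\operatorname{dist}(x,y)\le4k,\qquad \sum_j\hat c_j(y_j)\le(1+2^{-k})\sum_jc_j\cdot x_j .$$

**Proof** Write $p_j=u_j(1+\rho_j)$, where $u_j\in\{(2/3)^i\mid i\ge1\}$ and $0<\rho_j\le1/2$. Jobs with equal $u_j$ form a *class*. The values $u$ of the different classes sum to at most 2.

Initially all jobs are *active*. We perform rounds numbered $\ell=k,k-1,\dots,1$. In describing a round, $x$ denotes the assignment at its beginning. For slots $a,b$ in the support of $x_j$ put

$$V_j(a,b):=\begin{cases}(1+\rho_j^{\ell-1})\,\dfrac{c_j(b)+\rho_jc_j(a)}{1+\rho_j}&\text{if }\ell\ge2,\\[2mm] c_j(a)+c_j(b)&\text{if }\ell=1,\end{cases}$$

$$U_j(a):=(1-\rho_j)c_j(a)+\rho_j\sum_bx_j(b)V_j(a,b).$$

For each class we apply Lemma 7 twice, with the active jobs of the class as items.

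*First selection.* Job $j$ has an option at each slot $a$ in the support of $x_j$, with weight $x_j(a)$ and cost $U_j(a)$. Let $a_j$ be the selected slot.

*Second selection.* Job $j$ has an option *stay*, located at $a_j$, with weight $1-\rho_j$ and cost $c_j(a_j)$. For each $b$ in the support of $x_j$ it also has an option *move*, located at $b$, with weight $\rho_jx_j(b)$ and cost $V_j(a_j,b)$. Let $b_j$ be the selected location.

Replace $x_j$ by

$$x'_j:=\frac{e_{b_j}+\rho_je_{a_j}}{1+\rho_j}.$$

A job that stays has $x_j'=e_{a_j}$ and ceases to be active. A job that moves remains active. Let $y$ be the assignment after the last round.

We first bound the distance. With sums over the active jobs of one class, the two selections satisfy

$$\Big\|\sum_j(e_{a_j}-x_j)\Big\|<1,\qquad \Big\|\sum_j\big(e_{b_j}-(1-\rho_j)e_{a_j}-\rho_jx_j\big)\Big\|<1 .$$

The sum of these two vectors is

$$\sum_j\big(e_{b_j}+\rho_je_{a_j}-(1+\rho_j)x_j\big)=\frac1u\sum_jp_j(x_j'-x_j). \tag{4}$$

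The class therefore contributes less than $2u$ to the distance. A round contributes at most 4, and all rounds together at most $4k$.

To bound the cost, we give each job a *charge*. Before round $\ell$, an active job has charge $(1+\rho_j^\ell)\,c_j\cdot x_j$ and an inactive job has the cost of its single slot. After round 1, a job that is still active has charge $c_j(a_j)+c_j(b_j)$, and an inactive job again has the cost of its slot. Thus the cost of the option taken in a second selection is exactly the new charge of the job.

By Lemma 7, applied to the second selection and then to the first, the new charges of the jobs taking part in round $\ell$ sum to at most

$$\sum_jU_j(a_j)\le\sum_j\sum_ax_j(a)U_j(a).$$

In both cases of the definition of $V_j$ we have

$$\sum_{a,b}x_j(a)x_j(b)V_j(a,b)=(1+\rho_j^{\ell-1})\,c_j\cdot x_j .$$

Consequently

$$\sum_ax_j(a)U_j(a)=\big(1-\rho_j+\rho_j(1+\rho_j^{\ell-1})\big)\,c_j\cdot x_j=(1+\rho_j^\ell)\,c_j\cdot x_j ,$$

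which is the old charge. So the total charge never increases. It starts at no more than $1+2^{-k}$ times the total mean cost, and the final charge of each job is at least its peak cost. □

We can now prove the main result.

**Theorem 9** *For all integers $k,\nu\ge1$ one can construct, in time polynomial in the input, $k$ and $\nu$, a schedule $\sigma$ with*

$$f_\theta(\sigma)\le\nu(1+2^{-k})f^*,\qquad \theta=\Big(2-\frac1m+\frac{2+8k/m}{\nu}\Big)p_{\max}.$$

*In particular:*

*(a) for every $m$, the ratio $1+2^{-k}$ is attained with $\theta\le(8k+3)p_{\max}$;*

*(b) for $m=1$, the ratio $3\nu/2$ is attained with $\theta=(1+10/\nu)p_{\max}$.*

**Proof** Let $x$ be a feasible assignment of least total mean cost. By Lemma 5, this cost is at most $f^*$.

Take $\nu$ copies of every job, each with the same $p_j$, $c_j$ and $x_j$. Apply Lemma 8 to the copies, which is permitted because that lemma does not require feasibility. Let $y_j$ be the average of the $\nu$ vectors obtained for job $j$. Then $\operatorname{dist}(x,y)\le4k/\nu$. The peak cost of $y_j$ is at most the sum of the peak costs of its copies, so

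$$\sum_j\hat c_j(y_j)\le\nu(1+2^{-k})f^* .$$

Lemma 6 gives the schedule. Part (a) is the case $\nu=1$, and part (b) is the case $k=1$. □

For part (a) the method is as follows.

**Step 1** Cut time into slots of length $p_{\max}$ and solve the transportation problem with costs (2).

**Step 2** Perform the $k$ rounds of Lemma 8. Each needs two minimum cost flow computations per class.

**Step 3** Sequence the jobs by the earliest due date rule, as in Lemma 6.

For linear penalties $\alpha_jE_j+\beta_jT_j$ the result can be stated without grace:

$$f(\sigma)\le(1+2^{-k})f^*+(8k+3)\,p_{\max}\sum_j\beta_j .$$

To treat objective (iii) we must control two totals at once. We use the cycle-patching argument of Berger et al. [BBGS11].

**Lemma 10** *Suppose that several selection problems are given, and that every option has a second cost in $[0,M]$. In polynomial time one can find selections whose total first cost is at most its weighted value, and whose total second cost exceeds its weighted value by at most $M$. All errors are less than 2, and all but at most one are less than 1.*

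**Proof** Let $P$ be the polytope of flows in the disjoint union of the networks of Lemma 7. Let $K$ and $K'$ be the two cost functions, and let $B$ be the weighted value of $K'$. Find a vertex $z$ of $P\cap\{K'=B\}$ minimizing $K$. Then $K(z)$ is at most the weighted value of $K$. If $z$ is a vertex of $P$, it is integral and we are done.

Otherwise $z$ lies inside an edge of $P$, whose ends satisfy $K'(z^0)<B<K'(z^1)$. These ends are integral and differ by a unit flow around a simple cycle, formed by the fractional arcs of $z$. If $K(z^0)\le K(z)$, take $z^0$. If not, there is $\lambda>0$ such that $K+\lambda K'$ is constant on the edge.

List the items on the cycle in the direction of the unit flow. Switching an item from its option in $z^0$ to its option in $z^1$ changes $K+\lambda K'$, and these changes sum to zero. Rotate the list so that it starts just after a largest partial sum. All partial sums are then nonpositive. Switch the items in this order, and stop as soon as $K'\ge B$. At that point

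$$K'\le B+M,\qquad K\le K(z)+\lambda(B-K')\le K(z).$$

If every item was switched, we have reached $z^1$. Otherwise, add to $z^0$ a unit flow along the part of the cycle from the old slot of the first switched item to the new slot of the last. All arc bounds are respected, and conservation fails only at the two ends, by $+1$ and $-1$. Hence the number of selected options at or before slot $t$ differs by at most 1 from the value on the arc leaving $t$. The error is less than 2 in the problem containing the cycle, and less than 1 in the others. □

**Theorem 11** *Let $f$ and $f'$ be two totals of the form (1). Fix $k\ge1$ and put $\theta=(4+12k/m)p_{\max}$. In polynomial time one can construct a list of schedules with the following property. For each schedule $\sigma$ with both totals finite, some listed schedule $\tau$ satisfies*

$$f_\theta(\tau)\le(1+2^{-k})f(\sigma),\qquad f'_\theta(\tau)\le(1+2^{1-k})f'(\sigma).$$

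**Proof** Take $\nu=1$. Let $c$ and $c'$ be the slot costs for the two totals, and let jobs use only slots where both are finite. Put $q:=(4k+2)2^k$. Given $\sigma$, consider the following data.

- The set $Q$ of the $\min\{q,n\}$ jobs contributing most to $f'(\sigma)$, with the one or two slots that each uses in $x^\sigma$.
- The largest value $M$ of $\hat c'_j(x_j^\sigma)$ over $j\notin Q$, or $M=0$ if there is no such job. By Lemma 5, $M\le f'(\sigma)/q$.
- The least $B\in\{0,M,\dots,nM\}$ with $B\ge\sum_{j\notin Q}c'_j\cdot x_j^\sigma$.

For fixed $k$ there are polynomially many possibilities, and we try them all. For each, we minimize $\sum_{j\notin Q}c_j\cdot x_j$ over the feasible assignments in which jobs of $Q$ use only their prescribed slots, other jobs use only slots with $c'_j\le M$, and $\sum_{j\notin Q}c_j'\cdot x_j\le B$. Infeasible programs are discarded. For the data belonging to $\sigma$, the assignment $x^\sigma$ satisfies all these constraints.

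Leave the jobs of $Q$ unchanged. Their peak costs are at most their penalties in $\sigma$, for both totals. On the other jobs perform the rounds of Lemma 8, using Lemma 10 for all classes together. Define the second costs of the options from $c'$ by the same formulas as the first. They lie in $[0,2M]$.

By (4), each round now contributes at most $2(2+2/3)<6$ to the distance. The first total charge never increases. The second increases by at most $2M$ in each of the $2k$ selections. Hence

$$\sum_{j\notin Q}\hat c_j(y_j)\le(1+2^{-k})\sum_{j\notin Q}c_j\cdot x_j^\sigma ,$$

$$\sum_{j\notin Q}\hat c'_j(y_j)\le(1+2^{-k})B+4kM\le(1+2^{-k})\sum_{j\notin Q}c'_j\cdot x_j^\sigma+(4k+2)M .$$

The last term is at most $2^{-k}f'(\sigma)$. Lemma 6 with $D=6k$ gives a single schedule satisfying both bounds. □

Let $\psi$ be any isotonic function and put $\varepsilon=2^{1-k}$. The listed schedule that is best for $\psi$ satisfies

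$$\psi\big(f_\theta(\tau),f'_\theta(\tau)\big)\le\psi\big((1+\varepsilon)f(\sigma),(1+\varepsilon)f'(\sigma)\big)$$

for every $\sigma$ with finite totals. For objective (iii) the ratio is thus $1+\varepsilon$. One list serves every $\psi$, just as one family of translated schedules does for the maxima in [FV90].

We next give two cases in which the ratio is exactly 1. The first recovers the order of magnitude of Example 4. It gives a grace period $O(p_{\max})$ when $m\ge\log n$.

**Theorem 12** *A schedule with $f_\theta(\sigma)\le f^*$ can be constructed in polynomial time for*

$$\theta=\Big(4+\frac{12\lceil\log_2n\rceil+3}{m}\Big)p_{\max}.$$

**Proof** Take $\nu=1$ and a feasible assignment of least total mean cost. Perform $k=\lceil\log_2n\rceil$ rounds as in Lemma 8, but use

$$V_j(a,b)=\frac{c_j(b)+\rho_jc_j(a)}{1+\rho_j}$$

in every round. Then $\sum_ax_j(a)U_j(a)=c_j\cdot x_j$, so the total mean cost never increases.

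In the second selection use Lemma 10, with second cost 1 for *move* and 0 for *stay*. If $n'$ jobs are active before a round, at most $n'/2+1$ are active after it. At the end at most $2+(n-2)/2^k<3$ jobs are active. Place each of them entirely in the cheapest slot of its support. Peak and mean costs now agree, and the distance moved is at most $6k+2$. Apply Lemma 6. □

We do not know whether the ratio 1 is attainable with $\theta=O(p_{\max})$ for arbitrary penalties on one machine. It is attainable for the classical penalties under Sidney's condition [Sid77], which also yields the main polynomial case in [FV90]. The proof uses a noncrossing property of optimal assignments, of a kind exploited in [VD98] and [TVZ24], and the binary rounding of Lovász, Spencer and Vesztergombi [LSV86].

**Theorem 13** *Let $\varphi_j(E,T)=w_j(\alpha E^a+\beta T^b)$, with rational $w_j,\alpha,\beta\ge0$ and fixed integers $a,b\ge1$. A schedule with $f_\theta(\sigma)\le f^*$ can be constructed in polynomial time*

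*(a) for $\theta=(4+3/m)p_{\max}$, if the windows are agreeable, that is, $r_i<r_j$ implies $d_i\le d_j$;*

*(b) for $\theta=(5+3/m)p_{\max}$, if $d_j=r_j+p_j$ for all $j$.*

**Proof** Part (b) follows from (a) on replacing $d_j$ by $r_j+p_{\max}$. For (a), number the jobs so that both $r_j$ and $d_j$ are nondecreasing, and take $\nu=1$. Among the feasible assignments of least total mean cost, let $x$ maximize $\sum_{j,t}j\,t\,p_jx_j(t)$.

We claim that two jobs $i<j$ never alternate in four slots $t_1<t_2<t_3<t_4$ of their supports. Put $\omega_j=w_j/p_j$ and $F(t)=c_i(t)/p_i-c_j(t)/p_j$, with (2) extended to real $t$. For slots $s<t$, exchanging a small amount of work between the two jobs shows that

$$x_i(s),x_j(t)>0\ \Rightarrow\ F(s)\le F(t),\qquad x_j(s),x_i(t)>0\ \Rightarrow\ F(s)>F(t). \tag{5}$$

The second inequality is strict because that exchange increases the secondary objective.

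Suppose $\omega_i\ge\omega_j$. For $t>r_i-1$ the function $c_i$ is nondecreasing. The function $c_j$ increases only for $t>d_j\ge d_i$, where $c_i/p_i$ increases at least as fast as $c_j/p_j$. So $F$ is nondecreasing on $[r_i-1,\infty)$. For $t<r_i-1$, the derivative $F'(t)$ has the sign of

$$\alpha\Big(\omega_j\Big(\frac{r_j-1-t}{r_i-1-t}\Big)^{a-1}-\omega_i\Big),$$

which is nondecreasing in $t$. Thus $F$ is first strictly decreasing and then nondecreasing, where the first part may be empty. If $\omega_i<\omega_j$, the same argument with time reversed shows that $F$ is first nondecreasing and then strictly decreasing, where the second part may be empty.

By (5), an alternation would give

$$F(t_1)\le F(t_2)>F(t_3)\le F(t_4)\quad\text{or}\quad F(t_1)>F(t_2)\le F(t_3)>F(t_4).$$

Neither shape of $F$ permits either pattern. This proves the claim.

Let $L=\lceil\log_2(n|A|)\rceil$. Round each $x_j(t)$ down to a multiple of $2^{-L}$, and give the removed mass to the cheapest slot in the support of $x_j$. This moves the assignment by at most 1 and does not increase its mean cost.

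For $\ell=L,\dots,1$, proceed as follows. Each job has an even number of entries that are odd multiples of $2^{-\ell}$. Pair these slots consecutively from left to right, and associate the interval $[s,t)$ with each pair $s<t$. By the claim, any two of these intervals are nested or disjoint.

Label an interval of job $j$ with $+p_j$ or $-p_j$, working from the longest intervals to the shortest. Choose each sign opposite to the sum of the labels already given to intervals containing it, and arbitrarily if that sum is zero. The labels covering any point then sum to a number in $[-1,1]$.

For a positive label move mass $2^{-\ell}$ from $t$ to $s$, and for a negative label move it from $s$ to $t$. Reverse all signs if the total mean cost would otherwise increase. The assignment moves by at most $2^{-\ell}$, no support grows, and all entries become multiples of $2^{1-\ell}$.

In the end each job has a single slot, the total cost is at most $f^*$, and the distance moved is at most 2. Lemma 6 completes the proof. □

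We close by returning to Example 2. Apply Theorem 13(b) with $m=1$ and start the resulting schedule $4p_{\max}$ earlier. This gives

$$\sum_jw_j|S_j-r_j|\le f^*+4p_{\max}\sum_jw_j .$$

No comparable multiplicative guarantee exists, even without weights. A schedule minimizing the largest deviation, which can be found in polynomial time [GTW88], is within a factor $n$ for the unweighted sum. The last theorem shows that this exponent cannot be improved. Its use of many short jobs as barriers comes from [KTW99].

**Theorem 14** *Let $0<\gamma<1$. Unless P = NP, no polynomial algorithm minimizes $\sum_j|S_j-r_j|$ on one machine within a factor $n^{1-\gamma}$.*

**Proof** Let $z_1,\dots,z_{3s}$ be positive integers, given in unary, with sum $sB$. It is NP-complete to decide whether they can be divided into $s$ groups of sum $B$ [GJ79]. For an integer $W\ge s+3$, create the following jobs:

- an *item* of length $z_i$ and target start 0, for each $i$;
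- two *long jobs* of length $W$, with target starts $-W$ and $sB$;
- $W$ *markers* of length $W^{-2}$ for each of the $s+3$ target starts $-W,0,B,\dots,sB,sB+W$.

Suppose the division exists. Starting at time $-W$, process the marker groups in order without idle time. Insert a long job in the first and in the last interval between marker groups, and one group of items in each other interval. Every marker and long job deviates by at most $(s+3)/W\le1$, and every item by at most $sB+1$. The total is at most

$$Y:=(s+3)^2+2+3s(sB+1).$$

Conversely, suppose a schedule has total deviation below $W/4$. Each marker group then contains a job deviating by less than $1/4$. Choose one such job from each group. The chosen markers bound two outer gaps shorter than $W+1/2$ and $s$ inner gaps shorter than $B+1/2$.

The long jobs deviate by less than $W/4$, so they cover the points $-W/2$ and $sB+W/2$. They therefore occupy the two outer gaps and leave no room there for an item. Every item starts in $(-W/4,W/4)$, so it must lie in an inner gap. By integrality, each inner gap holds items of total length at most $B$, and hence exactly $B$. So the division exists.

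Finally, $n\le4(s+3)W$. Choose a polynomially bounded $W$ with $W^\gamma>16(s+3)Y$. Then $n^{1-\gamma}Y<W/4$, and an algorithm with ratio $n^{1-\gamma}$ would decide whether the division exists. □
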